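# The Optimal Convergence Rate of Evolutionary Algorithms for Strongly Convex Functions in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolutionary algorithm learns about its objective function only through selection. This work determines, up to a constant factor in the exponent, the best convergence rate that such an algorithm can guarantee for strongly convex functions with large condition number $Q$ in high dimension $n$. Suppose that the selection among $\lambda$ offspring has at most $e^b$ outcomes, each a convex condition on the fitness values, where $\log\lambda\le b\le cn$. Then no algorithm guarantees a better rate than $\exp(-Cb/(n\sqrt Q))$, whatever use it makes of step sizes, covariance matrices, recombination, or memory. This is proven for $n\ge n_0(Q)$, where $\lambda$ may be exponentially large in $n$, and also for $n\ge\lambda Q^8\log^2n$. The bound is attained when the $\mu$ best offspring are selected and $\mu\le\min\{\lambda/2,\,n/\log Q\}$. In particular, for $n\ge n_0(Q)$ and $2\le\lambda\le e^{cn}$, the optimal rate under selection of the best offspring is $1-\Theta(M_{\lambda,n}^2/\sqrt Q)$, where $M_{\lambda,n}$ is Rudolph's progress constant.

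## 1 Introduction

Evolutionary algorithms (EAs) alternate between variation and selection. Variation may be as elaborate as the designer wishes, but all knowledge of the objective function enters through selection. Rudolph (1997) examined the efficiency of this principle on the $(K,Q)$–strongly convex functions, for which only first derivatives need to exist. He showed that a $(1,\lambda)$–EA which is told the length of the gradient reduces the expected error in each generation by the factor $1-M_{\lambda,n}^2/Q^2$. Here $M_{\lambda,n}$ is the expected maximum of the first coordinates of $\lambda$ independent random unit vectors. This raises the question of which part of the expression is owed to the particular algorithm and which part to selection itself.

Most later work concerns specific adaptation rules (Auger 2005; Morinaga et al. 2022; Touré, Auger, and Hansen 2023; Gissler 2026). The known limits that apply to all algorithms are of three kinds. Teytaud and Gelly (2006) and Fournier and Teytaud (2011) count the outcomes of selection. With $e^b$ outcomes they obtain the limit $\exp(-O(b/n))$, which does not involve $Q$. Nemirovsky and Yudin (1983) show that about $\sqrt Q$ gradients are needed to halve the error in high dimension, and bounds of this type persist under parallel queries (Nemirovski 1994; Diakonikolas and Guzmán 2020). They do not involve the factor $n/b$. Finally, recent work bounds the number of exact function values, for Lipschitz functions (Kerger 2026; Zhang et al. 2026) and for smooth strongly convex functions (Wu et al. 2026). Since $O(n\sqrt Q)$ values suffice to halve the error, a count of evaluations can at best give $\exp(-O(\lambda/(n\sqrt Q)))$. It charges for $\lambda$ numbers where selection may deliver only $\log\lambda$ nats.

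It is shown here that the first two limits multiply. For large $Q$ and $\log\lambda\le b\le cn$, no algorithm guarantees a better rate than
$$\exp\left(-C\,\frac{b}{n\sqrt Q}\right),$$
provided that $n\ge n_0(Q)$ or $n\ge\lambda Q^8\log^2n$. Three features of this result should be noted. First, for $n\ge n_0(Q)$ it covers exponentially large populations, where a single generation evaluates far more points than a Hessian matrix has entries. Second, it concerns the limit of infinitely many generations on one fixed function. Thus covariance matrix adaptation, which can remove $Q$ for quadratic functions, cannot do so on the whole class, however long it runs. Third, for truncation selection with $\mu\le\min\{\lambda/2,\,n/\log Q\}$ the bound is attained by an EA that needs neither function values nor the length of the gradient.

Section 2 fixes the model. Sections 3 and 4 construct hard quadratic functions for the two ranges of the dimension. They use the chain function of Nesterov (2004), the device of hiding a signal in a Gaussian matrix (Simchowitz, El Alaoui, and Recht 2018), and the idea of following the mean of a log–concave posterior distribution (Zhang et al. 2026). The new step is to show that selection advances along the chain by only a bounded number of links per $n$ nats. Section 5 nests these functions to obtain the lower bound, and section 6 presents the matching algorithm. The remaining gaps are listed in section 7.

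## 2 Selection as a Source of Information

The letters $c,C$ denote positive absolute constants that may change between occurrences. The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. For a random vector, $\|X\|_2^2=\mathsf E|X|^2$. A prime denotes transposition, and $e_1,\dots,e_n$ are the unit coordinate vectors.

**DEFINITION 1**
A function $f:\mathbb R^n\to\mathbb R$ is *$(K,Q)$–strongly convex* if $f(x)-K|x|^2/2$ and $KQ|x|^2/2-f(x)$ are convex, where $K>0$ and $Q\ge1$. □

This is the class of Rudolph (1997). It is closed under pointwise limits. Its members have a $KQ$–Lipschitz gradient and a unique minimum point $x^*$. With $f^*=f(x^*)$ they satisfy
$$2K\,(f(x)-f^*)\le|\nabla f(x)|^2\le 2KQ\,(f(x)-f^*).\tag{1}$$

**DEFINITION 2**
In each generation a *$(\lambda,b)$–algorithm* chooses offspring $y_1,\dots,y_\lambda\in\mathbb R^n$ and a partition of $\mathbb R^\lambda$ into at most $e^b$ convex sets. It is told which set contains $(f(y_1),\dots,f(y_\lambda))$. Its choices are arbitrary measurable functions of the earlier answers and of a random seed. □

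*Truncation selection* reports the set of the $\mu$ best offspring, with ties resolved in favor of smaller indices. Each outcome is described by linear inequalities, so this is the case $b=\log\binom\lambda\mu$. Reporting the order of the survivors as well requires $b\le\mu\log\lambda$. Elitist selection is included by counting the parents among the offspring.

Let $Z_t$ be the smallest value of $f-f^*$ among all offspring up to generation $t$. As in Rudolph (1997), the *convergence rate* in mean, in probability, or with probability 1 (w.p.1) is the infimum of all $1/q$ such that $q^tZ_t\to0$ in the respective mode.

**LEMMA 1**
Let $X$ have a normal distribution with covariance matrix $s^2I$, conditioned on a convex set of positive volume, and let $F$ be a real 1–Lipschitz function.

(a) The variance of $F(X)$ is at most $s^2$. In particular, $\mathsf{Cov}\,X\preceq s^2I$.

(b) Conditioning on an event of probability $p$ moves $\mathsf EF(X)$, and hence also the vector $\mathsf EX$, by at most $s\sqrt{2\log(1/p)}$.

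(c) Conditioning on a partition into at most $e^b$ events moves $\mathsf EX$ by at most $2s^2b$ in mean square.

PROOF:
By Caffarelli (2000), $X$ is an $s$–Lipschitz image of a standard normal vector. This gives (a) and $\mathsf E\exp(t(F-\mathsf EF))\le\exp(s^2t^2/2)$. By Jensen's inequality the displacement $\Delta$ in (b) obeys $t\Delta\le s^2t^2/2+\log(1/p)$ for all real $t$, which yields (b). Part (c) follows because the entropy of the partition is at most $b$. □

From now on $s^2=2/n$. Symmetric $n\times n$ matrices carry the scalar product $\langle A,B\rangle=\operatorname{tr}AB$, and $G$ denotes the centered normal element of this space whose covariance is $s^2$ times the identity. This is the Gaussian orthogonal ensemble, with $\mathsf EG^2=(1+1/n)I$. Let $\mathrm{sc}$ be the semicircle distribution on $[-2,2]$.

**LEMMA 2**
(a) $\mathsf P\{\|G\|\ge2+\delta\}\le2\exp(-n\delta^2/4)$.

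(b) Let $\varphi:\mathbb R\to\mathbb R$ be $L$–Lipschitz and constant on either side of $[-3,3]$. Then $A\mapsto\varphi(A)$ is $L$–Lipschitz in the Frobenius norm, $\mathsf E\varphi(G)$ is a multiple of $I$, and
$$\mathsf E\Big(e_1'\varphi(G)e_1-\int\varphi\,d\,\mathrm{sc}\Big)^2\le CL^2/n.$$

PROOF:
For (a) see Davidson and Szarek (2001), Theorem II.11. The first two claims of (b) follow from the spectral theorem and from rotation invariance. Lemma 1(a) bounds the variance. The bias is at most $CL/\sqrt n$, because the expected spectral distribution function differs from that of $\mathrm{sc}$ by at most $C/\sqrt n$ (Bai and Silverstein 2010, Theorem 8.2). □

Throughout sections 3 to 5, $\gamma>0$ is smaller than a suitable absolute constant, and
$$z=1-\gamma,\qquad k=\left\lfloor\frac{\log(1/\gamma)}{4\gamma}\right\rfloor,\qquad\kappa=\frac{\gamma^2}{8},\qquad c_0=10^{-8}.$$
Notice that $z^k\ge\gamma^{1/2}$ and $k\ge2/\gamma$. A symmetric matrix $H$ is called *admissible* if $\kappa I\preceq H\preceq10I$.

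**DEFINITION 3**
A *$(\lambda,b)$–scheme* is a deterministic procedure as in Definition 2, except that the $\lambda$ fitness values of each step are replaced by $\lambda$ freely chosen affine functions of an unknown symmetric matrix $H$. At the end it returns a vector $y$. A random matrix $H$ is *$(\lambda,b)$–hard* if it is admissible with probability at least $1/2$ and if every scheme with at most $c_0kn/b$ steps has
$$\mathsf P\{H\text{ is admissible and }|y-H^{-1}e_1|\le\gamma^2\}\le1/4.\qquad\square$$

The matrices consistent with a sequence of answers form a convex set, called a *cell*. Cells of volume zero will be ignored.

## 3 A Hard Quadratic Function for Large Populations

Let $v_0=e_1$ and $v_{k+1}=0$. Let $v_1,\dots,v_k\sim N(0,I/n)$ be independent of each other and of $G$. Put $V=(v_0,\dots,v_k)$, $\theta=2z/(1+z^2)\le1$, and
$$S=\theta\sum_{j=0}^{k-1}(v_jv_{j+1}'+v_{j+1}v_j'),\qquad W=G+S,\qquad H=\tfrac52I-W.\tag{2}$$
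In this section $o(1)$ refers to $n\to\infty$ with $\gamma$ fixed. It is uniform in $\lambda$, $b$, and the scheme.

Let $h=10^{-7}$ and $b\le c_0n$, and consider a scheme with at most $c_0kn/b$ steps. Group its steps into epochs of $\lfloor hn/b\rfloor$ steps. There are $m\le k/2$ epochs, and each has at most $e^{hn}$ outcomes. Let $\mathsf E_p$ denote expectation given $V$ and the answers of the first $p$ epochs. Under this conditioning Lemma 1 applies to $G$. Define
$$G_p=\mathsf E_pG,\qquad\Gamma_p=G_p-G_{p-1},\qquad\Lambda_p=(1+1/n)I-\mathsf E_p(G-G_p)^2.$$
Thus $u'\Lambda_pu$ is the amount of variance that $Gu$ has lost.

Let $\mathcal P_p$ be the identity minus $s^{-2}$ times the conditional covariance operator of $G$. Its eigenvalues lie in $[0,1]$ by Lemma 1(a). With $x\circ y=(xy'+yx')/2$ one has
$$x'\Lambda_py=s^2\sum_{i=1}^n\langle\mathcal P_p(e_i\circ x),\,e_i\circ y\rangle.\tag{3}$$
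For a fixed cell, $G_p+S$ is the mean of a normal distribution centered at $S$ and restricted to that cell. Differentiating this mean shows that $G_p$ is a smooth function of $S$ with derivative $-\mathcal P_p$.

**LEMMA 3**
(a) $0\preceq\Lambda_p\preceq2I$, $\ \mathsf E[\Lambda_p\,|\,V]=\mathsf E[G_p^2\,|\,V]$, and $\mathsf E[\operatorname{tr}\Lambda_p\,|\,V]\le4hp$.

(b) For large $n$, the following holds with probability at least $1-e^{-hn}$: $\|\Gamma_p\|_F^2\le8h$, and every unit vector $u$ with $u'\Lambda_{p-1}u\le h$ has $u'\Lambda_pu\le16\sqrt h$.

PROOF:
Part (a) follows from (3), from $\mathsf E[G^2\,|\,V]=(1+1/n)I$, and from Lemma 1(c).

Except with probability $e^{-hn}$, the outcome of epoch $p$ has conditional probability at least $e^{-2hn}$. For such an outcome, Lemma 1(b) shows that the mean of every 1–Lipschitz function moves by at most $\sqrt{8h}$. This bounds $\|\Gamma_p\|_F$.

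Now take $F=|(G-G_{p-1})u|$. Since $\mathsf E_{p-1}F^2\ge1-h$, Lemma 1(a) gives $\mathsf E_{p-1}F\ge1-h-s^2$. Hence
$$\mathsf E_p|(G-G_p)u|\ge1-h-s^2-2\sqrt{8h}\ge1-7\sqrt h,$$
and so $u'\Lambda_pu\le1+1/n-(1-7\sqrt h)^2\le16\sqrt h$. □

Progress along the chain is measured by
$$a_{j,p}=\mathsf E|G_pv_j|^2=\mathsf E\,v_j'\Lambda_pv_j.$$
The main tool is integration by parts in $v_j$ with $W$ held fixed, which leaves all answers unchanged. Let $1\le j\le k$ and $w_j=v_{j-1}+v_{j+1}$. The logarithm of the joint density of $(v_1,\dots,v_k,W)$ has gradient $-nv_j+\theta nGw_j$ with respect to $v_j$. Let $F$ be a vector that depends on the answers of the first $p$ epochs and smoothly on $V$, such that $F$ and its derivative grow at most polynomially. Then
$$\mathsf E\,v_j'F=\frac1n\,\mathsf E\operatorname{div}_{v_j}F+\theta\,\mathsf E\,F'G_pw_j,\tag{4}$$
where $G$ has been replaced by its conditional mean in the last term.

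**LEMMA 4**
For $1\le j\le k$ and $1\le p\le m$,
$$a_{j,p}\le a_{j,p-1}+\tfrac15\,(a_{j-1,p}+a_{j+1,p})+o(1).$$

PROOF:
Write $\Gamma,v,w$ for $\Gamma_p,v_j,w_j$. Given $V$, the sequence $(G_p)$ is a martingale. Hence $a_{j,p}-a_{j,p-1}=d^2$ with $d=\|\Gamma v\|_2$.

Apply (4) to $F=\Gamma^2v$. The derivative of $\Gamma$ with respect to the $i$th coordinate of $v$ is $\partial_i\Gamma=-2\theta(\mathcal P_p-\mathcal P_{p-1})(e_i\circ w)$, and
$$\operatorname{div}F=\|\Gamma\|_F^2+\sum_i\langle\partial_i\Gamma,\,(\Gamma e_i)\circ v\rangle+\sum_i\langle\partial_i\Gamma,\,e_i\circ\Gamma v\rangle.$$
The first sum is at most $2|w||v|\sqrt n\,\|\Gamma\|_F$ in absolute value. Since $\mathsf E\|\Gamma\|_F^2\le4h$, the first two terms contribute $o(1)$ to (4). By (3), the last sum equals $-\theta n\,w'(\Lambda_p-\Lambda_{p-1})\Gamma v$. Consequently,
$$d^2=\theta\,\mathsf E\,(\Gamma v)'\,\Gamma\,G_pw-\theta\,\mathsf E\,w'(\Lambda_p-\Lambda_{p-1})\Gamma v+o(1).\tag{5}$$
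Each moment of $\|G_p\|$, $|v|$, and $|w|$ is bounded uniformly in $n$. Both expectations may therefore be restricted to the event of Lemma 3(b), at the cost of $o(1)$.

Put $A=\|G_pw\|_2$. The first term of (5) is then at most $\sqrt{8h}\,Ad$.

For the second term, let $\Pi$ project onto the eigenvectors of $\Lambda_{p-1}$ with eigenvalues above $h$. By Lemma 3(a), $\mathsf E[\operatorname{rank}\Pi\,|\,V]\le4p$. By Lemma 1(a), $\mathsf E_{p-1}|\Pi\Gamma v|^2\le s^2|v|^2\operatorname{rank}\Pi$. Thus $\Gamma v$ may be replaced by $y=(I-\Pi)\Gamma v$, again at the cost of $o(1)$. For $q\in\{p-1,p\}$, Lemma 3(b) and the Cauchy–Schwarz inequality give
$$|w'\Lambda_qy|\le4h^{1/4}\,(w'\Lambda_qw)^{1/2}\,|\Gamma v|.$$
Moreover, $\mathsf E\,w'\Lambda_qw=\|G_qw\|_2^2\le A^2$.

Altogether $d^2\le11h^{1/4}Ad+o(1)$, and so $d^2\le121\sqrt h\,A^2+o(1)$. The claim follows from $A^2\le2(a_{j-1,p}+a_{j+1,p})$ and $242\sqrt h<1/5$. □

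**THEOREM 1**
There is an $n_1(\gamma)$ such that for $n\ge n_1(\gamma)$ the matrix $H$ in (2) is $(\lambda,b)$–hard for every $\lambda$ and every $0<b\le c_0n$.

PROOF:
Let $\alpha_p=\max_{0\le j\le k}2^ja_{j,p}$. Since $a_{0,p}\le2$, Lemma 4 gives
$$\alpha_p\le\max\{2,\ \alpha_{p-1}+\alpha_p/2+o(1)\}.$$
As $\alpha_0=0$, this implies $\alpha_m\le2^m+o(1)$ and hence $a_{k-1,m}\le2^{1-k/2}+o(1)$.

Let $u$ be a unit vector in the direction of the returned vector $y$. For $F=u\,(u'v_k)$, identity (4) yields $\|u'v_k\|_2^2\le1/n+\|u'v_k\|_2\,a_{k-1,m}^{1/2}$. Therefore
$$\mathsf E(u'v_k)^2\le2^{1-k/2}+o(1).\tag{6}$$

It remains to locate $x=H^{-1}e_1$. The following statements hold with probability $1-o(1)$. One has $\|G\|\le2.1$, so $R=(\frac52I-G)^{-1}$ exists. Lemma 2(b) shows that $e_1'Re_1$ and $\operatorname{tr}R/n$ tend in probability to $\int(\frac52-t)^{-1}d\,\mathrm{sc}(t)=1/2$. Since $v_1,\dots,v_k$ are independent of $R$, it follows that $V'RV\to I/2$ in probability.

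Write $S=\theta VJV'$, where $J$ is the adjacency matrix of the path $0,\dots,k$. Then
$$H=R^{-1/2}\,(I-\theta R^{1/2}VJV'R^{1/2})\,R^{-1/2}.$$
Because $\|J\|\le2$, the middle factor has its eigenvalues in $[1-\theta-o(1),\,2+o(1)]$. Since $1-\theta\ge\gamma^2/2$, the matrix $H$ is admissible.

From $x=R(e_1+Sx)$ one sees that $V'x$ tends to $(2I-\theta J)^{-1}(1,0,\dots,0)'$. The components of this vector are
$$\frac{1+z^2}{2}\cdot\frac{z^j-z^{2k+2-j}}{1-z^{2k+4}},\qquad j=0,\dots,k.$$
Hence $v_k'x\ge\gamma^{3/2}/3$, while $|x|\le8\gamma^{-2}$ and $|v_k|\le2$. Thus $|y-x|\le\gamma^2$ forces $u'v_k\ge\gamma^4$. By (6), this has probability at most $2^{1-k/2}\gamma^{-8}+o(1)$, which is below $1/8$ for small $\gamma$ and large $n$. □

## 4 A Hard Quadratic Function in Polynomial Dimension

The recursion of Lemma 4 amplifies its error terms exponentially in $k$. For smaller populations this can be avoided by using the chain that the matrix $G$ generates by itself. Assume in this section that
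$$n\ge2,\qquad n\ge\lambda\gamma^{-16}\log^2n,\qquad b\ge\log2,\tag{7}$$
and let $H=(1+z^2)I-zG$.

The Chebyshev polynomials $U_j$ are defined by $\sum_jz^jU_j(t)=(1-zt+z^2)^{-1}$. They are orthonormal with respect to $\mathrm{sc}$. Differentiating the generating function in the direction of a symmetric matrix $A$ gives
$$\partial_AU_j(G)=\sum_{a=0}^{j-1}U_a(G)\,A\,U_{j-1-a}(G).\tag{8}$$
For $j\le k$, let $u_j$ equal $U_j$ on $|t|\le2+k^{-2}$, continued by constants outside this interval. From $U_j(2\cosh t)=\sum_{i=0}^je^{(j-2i)t}$ one obtains $|u_j|\le Ck$. By (8), $u_j$ is then $Ck^3$–Lipschitz. The event $\mathcal E=\{\|G\|<2+k^{-2}\}$ fails with probability at most $n^{-10}$. The chain now consists of the vectors $v_j=u_j(G)e_1$.

Fix a scheme with $T\le c_0kn/b$ steps. Two filtrations are needed. The coarse one consists of the answers. Expectation given the first $t$ answers is denoted by $\mathsf E_t$, and $X_t=\mathsf E_tX$, $\Delta_tX=X_t-X_{t-1}$.

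The fine filtration contains the values behind the answers. In each step choose $\lambda$ new matrices, so that all chosen matrices are orthonormal and their span contains the linear parts of all affine functions used so far. This yields $A_1,\dots,A_N$ with
$$N=\lambda T\le n^2/2,\qquad s^2N\le\lambda k.$$
The matrix $A_i$ belongs to step $t(i)=\lceil i/\lambda\rceil$ and is determined by the answers before that step. Let $\xi_i=\langle G,A_i\rangle$, and let $\mathsf E^i$ denote expectation given $\xi_1,\dots,\xi_i$. By induction, the $\xi_i$ are independent $N(0,s^2)$ variables. Given the first $i$ of them, the part of $G$ orthogonal to $A_1,\dots,A_i$ is centered normal with covariance $s^2$ times the identity on that subspace.

Lemma 1(a), applied to each row of $A_i$, shows that
$$\|A_i(v_j-\mathsf E_{t(i)-1}v_j)\|_2^2\le Ck^6/n.\tag{9}$$
For random vectors $X$ determined by the answers, define
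$$\mathcal SX=\mathsf E_T\sum_{i=1}^N\xi_iA_iX_{t(i)-1},\qquad\mathcal VX=\sum_{t=1}^T(\Delta_tG)\,X_{t-1}.$$
By Jensen's inequality and $s^2\sum_iA_i^2\preceq(1+1/n)I$,
$$\|\mathcal SX\|_2^2\le s^2\sum_i\|A_iX\|_2^2\le(1+1/n)\|X\|_2^2.\tag{10}$$
Thus $\mathcal S$ hardly amplifies errors, whereas high powers of $\mathcal V$ will turn out to be small. The next two lemmas show that both operators nearly map $m_{j-1}$ to $m_j$, where $m_j=\mathsf E_Tv_j$.

**LEMMA 5**
For $1\le j\le k$ one has $\|m_j-\mathcal Sm_{j-1}\|_2^2\le C\lambda k^{11}/n$.

PROOF:
Write $\hat v_{j,i}=\mathsf E_{t(i)-1}v_j$. For a sequence $(Y_i)$ of random vectors, let $[Y_i]=(s^2\sum_i\|Y_i\|_2^2)^{1/2}$.

Given $\xi_1,\dots,\xi_{i-1}$, the vector $\mathsf E^iv_j$ is a function of $\xi_i$ with derivative $\mathsf E^i\partial_{A_i}v_j$. The one–dimensional Gaussian Poincaré inequality and the orthogonality of martingale increments give
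$$\|m_j-\mathcal Sm_{j-1}\|_2\le|\mathsf Ev_j|+[\,\mathsf E^i\partial_{A_i}v_j-A_i\hat v_{j-1,i}\,].$$
By Lemma 2(b), $|\mathsf Ev_j|\le Ck^3/\sqrt n$.

On $\mathcal E$, formula (8) states that $\partial_{A_i}v_j=\sum_au_a(G)A_iv_{j-1-a}$. Off $\mathcal E$ both sides are at most $Ck^3$ in norm, so their difference is negligible. By (9), replacing $v_{j-1-a}$ with $\hat v_{j-1-a,i}$ changes each summand by at most
$$\varepsilon=C\,(\lambda k^9/n)^{1/2}$$
in the norm $[\,\cdot\,]$. The summand with $a=0$ then cancels against $A_i\hat v_{j-1,i}$.

For $a\ge1$ put $B=\mathsf E^Nu_a(G)$ and $l=j-1-a$. Jensen's inequality and (9) give
$$[\,\mathsf E^iu_a(G)A_i\hat v_{l,i}\,]\le[\,BA_i\hat v_{l,i}\,]\le[\,BA_iv_l\,]+\varepsilon.$$
Bessel's inequality, applied to each row of $B$, yields $\sum_i|BA_iv_l|^2\le\|B\|_F^2|v_l|^2\le Ck^2\|B\|_F^2$. Lemma 2(b) and the Poincaré inequality for each increment give
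$$\mathsf E\|B\|_F^2\le\|\mathsf Eu_a(G)\|_F^2+Cs^2Nk^6\le C\lambda k^7.$$
So each of the at most $k$ summands contributes at most $C\varepsilon$. □

Let $\ell=\lceil2\log_2n\rceil$, $\ \Lambda_t=s^2\sum_{t(i)\le t}A_i^2$, and
$$q(X)=\sum_{t=1}^T\mathsf E\,(\Delta_tX)'\Lambda_t\,\Delta_tX=s^2\sum_i\|A_i(X-X_{t(i)-1})\|_2^2.$$
By (9), $q(m_j)\le C\lambda k^7/n$.

**LEMMA 6**
$\|\mathcal VX-\mathcal SX\|_2\le\ell\,q(X)^{1/2}$.

PROOF:
Let $\Pi_r$ project onto the span of the $A_i$ with $t(i)\le r$. This span contains $\mathsf E_rG$. Expanding $X$ into its increments gives
$$\mathcal VX-\mathcal SX=\sum_{r=1}^T(\Pi_r\mathsf E_TG-\mathsf E_rG)\,\Delta_rX=\sum_{1\le r<t\le T}(\Pi_r\Delta_tG)\,\Delta_rX.$$
Partition the pairs $r<t$ into rectangles $I_-\times I_+$, where $I_-$ and $I_+$ are the two halves of a dyadic interval. At most $\ell$ sizes occur.

A rectangle contributes the value of the linear map $D\mapsto\sum_{r\in I_-}(\Pi_rD)\Delta_rX$ at $D=\sum_{t\in I_+}\Delta_tG$. At the end of $I_-$ this map is known, while $D$ is centered with covariance at most $s^2$ times the identity. The mean square of the contribution is therefore at most
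$$s^2\sum_i\Big\|A_i\sum_{r\in I_-,\;r\ge t(i)}\Delta_rX\Big\|_2^2=\sum_{r\in I_-}\mathsf E\,(\Delta_rX)'\Lambda_r\,\Delta_rX.$$
Contributions of rectangles of equal size are orthogonal. Hence each size contributes at most $q(X)^{1/2}$. □

**THEOREM 2**
Under condition (7), the matrix $H=(1+z^2)I-zG$ is $(\lambda,b)$–hard.

PROOF:
Let $P_t$ project onto the eigenvectors of $\Lambda_t$ with eigenvalues at most $(k\ell)^{-2}$. This projection is known before the $t$th answer. Put $\Phi X=X_0+\sum_tP_t\Delta_tX$. Then $\|\mathsf E_t\Phi X\|_2\le\|X_t\|_2$, and
$$q(\Phi X)\le\min\{q(X),\,(k\ell)^{-2}\|X\|_2^2\},\qquad\|X-\Phi X\|_2^2\le(k\ell)^2q(X).$$
By (10) and Lemma 6, the operator $\mathcal N=\mathcal V\Phi$ has norm at most $1+2/k$. Since $\mathcal S-\mathcal N=\mathcal S(I-\Phi)+(\mathcal S-\mathcal V)\Phi$, Lemmas 5 and 6 also give
$$\|m_j-\mathcal Nm_{j-1}\|_2^2\le C\lambda k^{11}\ell^2/n.\tag{11}$$

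By Lemma 1(c), $\mathsf E_{t-1}\|\Delta_tG\|_F^2\le4b/n$. Therefore $\|\mathsf E_t\mathcal NX\|_2^2\le(4b/n)\sum_{r<t}\|X_r\|_2^2$, and induction yields
$$\|\mathcal N^ke_1\|_2^2\le\Big(\frac{4b}{n}\Big)^k\binom Tk\le(4ec_0)^k\le e^{-k}.$$
Now $m_0=e_1$, and the first $k$ powers of $\mathcal N$ have norm at most $e^2$. Summing the errors (11) gives $\|m_k\|_2^2\le2e^{-k}+C\lambda k^{13}\ell^2/n$. Let $u$ be a unit vector in the direction of the returned vector $y$. Lemma 1(a) and (7) imply
$$\mathsf E(u'v_k)^2\le\|m_k\|_2^2+Ck^6/n\le C\gamma^3\log^{13}(1/\gamma).\tag{12}$$

On $\mathcal E$ the matrix $H$ is admissible, and $x=H^{-1}e_1$ equals $g(G)e_1$. Here $g(t)=(1-zt+z^2)^{-1}$, continued by constants in the same way as the $u_j$. The functions $g^2$, $gu_k$, and $u_k^2$ are $Ck^6$–Lipschitz, and their integrals with respect to $\mathrm{sc}$ are $1/(1-z^2)$, $z^k$, and $1$. Since $k^6/\sqrt n\le\gamma$, Lemma 2(b) shows that with probability at least $7/8$ the event $\mathcal E$ holds together with
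$$|x|\le2\gamma^{-1/2},\qquad v_k'x\ge\gamma^{1/2}/2,\qquad|v_k|\le2.$$
In that case $|y-x|\le\gamma^2$ forces $u'v_k\ge\gamma/12$. By (12), this has probability below $1/8$ for small $\gamma$. □

## 5 A Limit on the Convergence Rate

A single quadratic function can be learned in the long run. A new one must therefore appear on every scale.

Fix a $C^2$ function $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Choose an absolute constant $A\ge11$ such that the Hessian matrix of $\chi(|x|)(x'Bx/2-w'x)$ has norm at most $A-1$ whenever $\|B\|\le10$ and $|w|\le1$. Put
$$d=\gamma^6,\qquad a=\frac{d}{2+4A/\kappa},\qquad\rho=\frac a2\ge\gamma^9.$$
Define $\omega$ and $\psi$ by $\omega(1)=A/2$, $\psi(d)=0$, and
$$\frac{d\omega}{dr}=\min\{Ar,\ 2A(r-\tfrac12)_+\},\qquad\frac{d\psi}{dr}=\min\{Ar,\ \tfrac\kappa2(d-r)_+\}.$$
For admissible $H$ let $x_H=(\kappa/4)H^{-1}e_1$, so that $|x_H|\le1/4$. With $r=|x-x_H|$ set
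$$g_H(x)=\chi(|x|)\,\big(\tfrac12x'Hx-\tfrac\kappa4e_1'x\big)+\omega(|x|),$$
$$f_H(x)=g_H(x)+\psi(r)-\tfrac12\chi(r/a)\,(x-x_H)'H(x-x_H).$$
Notice that $g_H(x)$ is defined for all symmetric $H$ and is affine in $H$.

**LEMMA 7**
For admissible $H$, both $g_H$ and $f_H$ are $(\kappa/2,\,6A/\kappa)$–strongly convex with minimum point $x_H$. They agree for $r\ge d$, and they equal $A|x|^2/2$ for $|x|\ge2$. For $r\le a$ the function $f_H$ equals $Ar^2/2$ plus a constant.

PROOF:
Both functions have Lipschitz gradients, so it suffices to bound their Hessian matrices almost everywhere. The Hessian matrix of $\omega(|x|)$ lies between $0$ and $2AI$. It vanishes for $|x|<1/2$ and equals $AI$ for $|x|>1$. Hence that of $g_H$ lies between $\kappa I$ and $3AI$, and it equals $H$ for $r\le d$.

The Hessian matrix of $\psi(r)$ equals $AI$ for $r<2a$. It lies between $-(\kappa/2)I$ and $AI$ elsewhere. The last term of $f_H$ vanishes for $r\ge2a$, and by scaling its Hessian matrix has norm at most $A-1$. So the Hessian matrix of $f_H$ lies between $(\kappa/2)I$ and $3AI$. The other claims can be read from the definitions. □

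**THEOREM 3**
There are absolute constants $c,C,Q_0$ and a function $n_0(Q)$ with the following property. Let $K>0$, $Q\ge Q_0$, $\lambda\ge2$, and $\log\lambda\le b\le cn$. Suppose that
$$n\ge n_0(Q)\qquad\text{or}\qquad n\ge\lambda Q^8\log^2n.$$
Then there is a random $(K,Q)$–strongly convex function on $\mathbb R^n$ for which every $(\lambda,b)$–algorithm satisfies
$$\liminf_{t\to\infty}\frac{\log Z_t}{t}\ge-C\,\frac{b}{n\sqrt Q}\qquad\text{w.p.1.}\tag{13}$$
In particular, for every such algorithm there is a fixed $(K,Q)$–strongly convex function on which its convergence rate, in each of the three modes, is at least $\exp(-Cb/(n\sqrt Q))$.

PROOF:
Choose $\gamma=(48A/Q)^{1/2}$, so that $6A/\kappa=Q$. After multiplying the objective function by a constant one may assume $K=\kappa/2$. Take $c=c_0/3$ and $n_0(Q)=\max\{n_1(\gamma),Q^2\}$. Theorem 1 or Theorem 2 supplies a $(\lambda+1,3b)$–hard matrix. Let $H_0,H_1,\dots$ be independent copies of it, each conditioned to be admissible. Put $p_0=0$, $p_{i+1}=p_i+\rho^ix_{H_i}$, and
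$$f(x)=\frac A2|x|^2+\sum_{i\ge0}\Big[\rho^{2i}f_{H_i}\Big(\frac{x-p_i}{\rho^i}\Big)-\frac A2|x-p_i|^2\Big].$$

Term $i$ vanishes outside the ball of radius $2\rho^i$ around $p_i$. By induction and Lemma 7, everything preceding term $i$ adds up to $A|x-p_i|^2/2$ plus a constant on that ball. Thus all partial sums, and their uniform limit $f$, are $(K,Q)$–strongly convex. The minimum point is $x^*=\lim p_i$.

Let $B_i$ be the ball of radius $d\rho^i$ around $p_{i+1}$. These balls are nested, and $|x^*-p_{i+1}|\le d\rho^i/2$. Let $\tilde f_i$ be the partial sum up to term $i$, with $g_{H_i}$ in place of $f_{H_i}$. It agrees with $f$ outside $B_i$, depends only on $H_0,\dots,H_i$, and is affine in $H_i$. It is $(K,Q)$–strongly convex with minimum point $p_{i+1}$.

Let $\tau_i$ be the first generation with an offspring in $B_i$, and let $\tau_{-1}=1$ and $T=\lfloor c_0kn/(3b)\rfloor$. Condition on the seed and on $H_0,\dots,H_{i-1}$. This determines $\tau_{i-1}$ and all answers before that generation.

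If $\tau_{i-1}$ is finite, continue the algorithm from there for $T$ generations on $\tilde f_i$ instead of $f$. In each generation also record which point is best among the offspring and the previous record holder. This refines the partition into at most $(\lambda+1)e^b\le e^{3b}$ convex sets. The result is a $(\lambda+1,3b)$–scheme for $H_i$.

The simulated and the true run produce the same offspring up to and including generation $\tau_i$. If $\tau_i<\tau_{i-1}+T$, the final record holder $y$ therefore has $\tilde f_i(y)-\min\tilde f_i\le5d^2\rho^{2i}$. It follows that
$$\Big|\frac{4(y-p_i)}{\kappa\rho^i}-H_i^{-1}e_1\Big|\le\frac{4d}{\kappa}\sqrt{\frac{20}{\kappa}}\le\gamma^2.$$
By Definition 3, this has conditional probability at most $1/2$. The strong law for bounded martingale differences now shows that, w.p.1, $\tau_i\ge iT/3$ for all large $i$.

For $t<\tau_i$ one has $Z_t\ge Kd^2\rho^{2i}/8$. The choice $i=\lfloor3t/T\rfloor+1$ shows that the limit inferior in (13) is at least $-6\log(1/\rho)/T\ge-C\gamma b/n$. The last assertion follows from Fubini's theorem. □

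## 6 An Evolutionary Algorithm Attaining the Limit

In this section only truncation selection is used, and it is assumed that
$$Q\ge Q_0,\qquad n\ge Q^2,\qquad1\le\mu\le\min\Big\{\frac\lambda2,\frac{n}{\log Q}\Big\},\qquad b=\log\binom\lambda\mu\le n.\tag{14}$$
Accelerated methods based on pairwise comparisons are known (Lobanov, Gasnikov, and Krasnov 2024; see also arXiv:2612.48260). What is needed here is the full factor $b$, no logarithmic loss, and an infinite time horizon. The construction combines intermediate recombination (Beyer 2001), the coupling argument of Allen-Zhu and Orecchia (2017), and the segment search of Nesterov et al. (2021).

Let $m=\lfloor\lambda/\mu\rfloor\ge2$, so that $b\le4\mu\log m$. Three subroutines are used, each of which takes at most $Cn/b$ generations.

*Search on a segment.* Submitting $\mu$ consecutive copies of each of $m$ points, and filling up with copies of the last, identifies the best point. With equally spaced interior points, this shrinks an interval containing the minimum by the factor $2/(m+1)$. The relative length $1/(64Q)$ is reached after $C(1+\log Q/\log m)\le Cn/b$ generations.

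*Test of $(x,\sigma)$.* The test is passed if none of the $2n$ points $x\pm(\sigma/n)e_i$ is strictly better than $x$. If the first $\mu$ offspring are copies of $x$, then $\lambda-\mu$ points can be checked in one generation. The test thus takes at most $\lceil4n/\lambda\rceil\le Cn/b$ generations.

A passed test implies $|\partial_if(x)|\le KQ\sigma/(2n)$ for all $i$, and hence $f(x)-f^*\le K\sigma^2$ by (1). Conversely, suppose that $f(x)-f^*\le K\sigma^2/(8n^2)$. Then $x$ is within distance $\sigma/(2n)$ of $x^*$. All test points are at least that far from $x^*$, so the test is passed.

*Direction at $y$.* Let $a$ be the expected sum of the $\mu$ largest of $\lambda$ independent standard normal variables. Let $C_m\ge c\sqrt{\log m}$ be the expected maximum of $m$ such variables. Splitting the variables into $\mu$ groups shows that $a\ge\mu C_m$. Hence $N=\lceil n\mu/a^2\rceil\le Cn/b$. For $N$ generations, create offspring $y+\sigma\lambda^{-2}n^{-7}\xi$ with independent standard normal vectors $\xi$. Return $D$, the sum of all surviving vectors $\xi$ multiplied by $-1/(aN)$.

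Since selection is invariant under scaling, one may take $K=\sigma=1$ in the next two proofs.

**LEMMA 8**
Let $|\nabla f(y)|\ge K\sigma$, let $\nu=\nabla f(y)/|\nabla f(y)|$, and let $u$ be a fixed unit vector. With probability at least $1-n^{-3}$,
$$|D|\le2,\qquad\nu'D\ge\frac12,\qquad|u'(D-\nu)|\le\frac1{24\sqrt Q}.$$

PROOF:
Put $r=\lambda^{-2}n^{-7}$. Since $\lambda\le e^n$, all mutation vectors have $|\xi|^2\le10n$ except with probability $Ne^{-2n}$. The Taylor remainders then lie in $[0,r^2n^2]$. Except with probability $N\lambda^2rn^2\le Cn^{-4}$, any two values $\nu'\xi$ within a generation differ by more than $rn^2$. Outside these two events, selection by $f$ agrees with selection by $\nu'\xi$.

Under the latter rule, $D=\alpha\nu+\zeta$. Here $\alpha$ has mean 1 and is a function of standard normal variables with Lipschitz constant $\sqrt{\mu/(a^2N)}\le n^{-1/2}$. The vector $\zeta$ is orthogonal to $\nu$ and centered normal with covariance at most $I/n$. By Gaussian concentration, the three inequalities fail with probability at most $C\exp(-cn/Q)\le n^{-4}$. □

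A *phase* with step size $\sigma$ starts from a point $x$, sets $w=x$, and repeats the following steps $\lceil600\sqrt Q\rceil$ times.

1. Search the segment from $x$ to $w$. Let $y$ be the end of the final interval that is nearer to $x$.
2. Compute the direction $D$ at $y$.
3. Replace $x$ by the better of $y$ and $y-\sigma D/(8Q^{3/4})$. Replace $w$ by $w-\sigma D/(32Q^{1/4})$.

By convexity $f(y)\le f(x)$, so $f(x)$ never increases.

**LEMMA 9**
If a phase starts with $f(x)-f^*\le K\sigma^2$, then with probability at least $1-n^{-2}$ it ends with $f(x)-f^*\le K\sigma^2/2$.

PROOF:
With that probability, the conclusion of Lemma 8 holds in every iteration to which the lemma applies, with $u$ parallel to $w-x^*$. Suppose that this happens and that the final error still exceeds $1/2$. Then every $y$ has error in $(1/2,1]$, so $g=|\nabla f(y)|$ lies in $[1,\sqrt{2Q}]$ by (1).

Call an iteration *steep* if $g>Q^{1/4}$. A steep iteration lowers $f$ by at least
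$$\frac{g}{16Q^{3/4}}-\frac{2Q}{64Q^{3/2}}\ge\frac1{32\sqrt Q}.$$
Hence there are at most $16\sqrt Q$ of them.

Assume for the moment that $|w-x^*|\le2$. The segment then has length at most 4, and $y$ is within $1/(16Q)$ of its best point. If that point is not $w$, the slope at $y$ toward $w$ is at least $-1/16$. If it is $w$, then $|w-y|\le1/(16Q)$. In both cases $\nabla f(y)'(w-y)\ge-1/4$. Convexity gives $\nabla f(y)'(y-x^*)\ge1/2$, and therefore
$$D'(w-x^*)\ge\frac1{4g}-\frac1{12\sqrt Q}\ge\frac1{8g}.$$
Consequently $|w-x^*|^2$ rises by at most $1/(256\sqrt Q)$ in a steep iteration, and it falls by at least this amount in any other iteration.

Initially $|w-x^*|^2\le2$. By induction it never exceeds $2+1/16$, which justifies the assumption. At most $528\sqrt Q$ iterations can thus be non-steep. The total of $544\sqrt Q$ contradicts the length of the phase. □

**THEOREM 4**
Under condition (14) there is an EA with truncation selection, depending only on $n,\mu,\lambda,Q$, whose convergence rate in mean and w.p.1 is at most $\exp(-cb/(n\sqrt Q))$. This holds for every $(K,Q)$–strongly convex function and every starting point.

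PROOF:
Starting from $\sigma=1$, double $\sigma$ until $(x,\sigma)$ passes the test. This takes a finite, deterministic number $t_0$ of generations and ends with some $\sigma_0$.

Then proceed in rounds. A round runs $\lceil\log_2(8n^4)\rceil$ phases with step sizes $\sigma,\sigma/\sqrt2,\sigma/2,\dots$ and then tests $(x,\sigma/n)$. If the test is passed, $\sigma$ is replaced by $\sigma/n$. Otherwise $\sigma$ is kept. In either case the inequality $f(x)-f^*\le K\sigma^2$ remains valid.

By Lemma 9, the test is passed with conditional probability at least $1-1/(2n)$. So each round multiplies the expectation of $\sigma^2$ by at most $1/n$. A round lasts $R\le C(n/b)\sqrt Q\log n$ generations, and hence
$$\mathsf EZ_t\le K\sigma_0^2\,n^{-\lfloor(t-t_0)/R\rfloor}\qquad(t\ge t_0).$$
Thus $\sum_tq^t\,\mathsf EZ_t<\infty$ for every $q<n^{1/R}$, which gives both modes of convergence. □

Theorems 3 and 4 determine the optimal rate wherever both apply. For $\mu=1$ the result can be expressed by Rudolph's constant.

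**COROLLARY 1**
Let $Q\ge Q_0$, $n\ge n_0(Q)$, and $2\le\lambda\le e^{cn}$. Consider all algorithms that learn in each generation only which of $\lambda$ offspring is best. The best convergence rate that such an algorithm can guarantee on the $(K,Q)$–strongly convex functions is
$$1-\Theta\left(\frac{M_{\lambda,n}^2}{\sqrt Q}\right)$$
in each of the three modes, with absolute constants.

PROOF:
Apply Theorems 3 and 4 with $b=\log\lambda$. It remains to check that $M_{\lambda,n}^2=\Theta(\log\lambda/n)$.

Let $B_1,\dots,B_\lambda$ be the first coordinates of independent random unit vectors, and let $B$ be their maximum. The inequality $\mathsf E\exp(tB_1)\le\exp(t^2/(2n))$ gives $M_{\lambda,n}^2\le2\log\lambda/n$.

For the converse, write standard normal vectors as products of lengths $R_i$ and independent directions. Then $C_\lambda\le\mathsf E[\max_iR_i]\,\mathsf EB_+\le(1+\sqrt2)\sqrt n\,\mathsf EB_+$. For $t>0$ one has $\mathsf P\{B<-t\}\le\frac12\mathsf P\{B>t\}$. Hence $M_{\lambda,n}\ge\mathsf EB_+/2\ge C_\lambda/(5\sqrt n)$. □

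## 7 Conclusions

In high dimension, the factor $M_{\lambda,n}^2$ in Rudolph's rate belongs to selection itself, and no mechanism of variation can improve its order. The factor $1/Q^2$ belongs to the particular algorithm and its analysis. It can be raised to $1/\sqrt Q$ and no further. With $\mu$ survivors, in the range covered by both Theorems 3 and 4, the factor $M_{\lambda,n}^2$ is replaced by $\mu\log(\lambda/\mu)/n$.

Several restrictions remain. The constants were not optimized, and the lower bound does not cover side information such as the exact length of the gradient. The threshold $n_0(Q)$ was not made explicit, and the method of section 3 does not make it polynomial. A polynomial dimension is proven to suffice only for $\lambda\le n/(Q^8\log^2n)$, and it is open whether it suffices for larger populations. Some upper limit on $\lambda$ is unavoidable: given a bound on the current error, a net of $(C\sqrt Q)^n$ offspring halves that bound in one generation. The optimal rate for population sizes between $e^{cn}$ and $(C\sqrt Q)^n$ is not determined here.
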